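\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rc}{R_{\mathrm c}}

\begin{document}

\title{Joint Inference and Reconstruction with Intermittent Labels:\\
When Separate Encoders Lose No Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In lossless source coding, separate encoders need no more total rate than a single encoder. We determine when this remains true for a family of joint inference and reconstruction problems. An object is present independently at each time with probability $p\in(0,1)$. When it is present, $K$ sensors see labels with an arbitrary finite joint distribution $Q$. Each sensor also holds an independent fair bit for every possible value of its label. With vanishing error rate, the decoder must output labels that are correct whenever the object is present, and must always reproduce the bits that its output selects. We prove that separate encoders attain the rate of a single encoder if and only if $Q$ passes a finite algebraic test: its support has a Mal'cev operation that each sensor can evaluate on its own component, and finitely many conditional independence relations hold. In that case we obtain the whole rate region, and adding a logarithmic loss constraint costs only the larger of the two single-encoder rates. The converse applies to all codes. The achievability proof replaces random linear maps by random operations of the source itself, and covers uniform distributions on subgroups of products of finite groups, abelian or not.
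\end{abstract}

\section{Introduction}
Compressed data is often used both to make a decision and to reconstruct what was observed. Consider several cameras that watch the same scene. When an object appears, the receiver wants its location in each view together with the content of that region. When no object appears, any location may be reported, provided that the reported content is faithful to it. The cameras know which frames matter, but the receiver has not asked for this information, and rate spent on it is wasted.

A single encoder that sees all the views can avoid this waste. It chooses a codeword that agrees with the true locations in the frames that matter and contains fictitious locations elsewhere. This is erasure quantization \cite{my}, a case of source coding with distortion side information \cite{mwz}. Separate encoders have a harder job. Without communicating, they must invent locations that are correlated exactly as true ones are. Shared randomness does not help, since it can always be fixed without loss of performance.

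In the literature, the rate distortion function for joint inference and reconstruction with one encoder was given in \cite{liu}, and its second-order term in \cite{yang}. \"Ulger and Erkip \cite{ue} derived single-shot bounds and showed that, when the reconstruction is under logarithmic loss, the asymptotic joint rate is the larger of the two individual rates over a range of distortions. Our starting point is the question of whether that rate is still achievable when the encoder is split.

Separate encoders lose nothing in lossless coding \cite{sw}, and the two-encoder problem with logarithmic loss alone was solved in \cite{cw}. For general distortion measures, the Berger--Tung inner bound \cite{berger,tung} has been improved using common parts \cite{wka}, short blocks \cite{sp}, linear codes \cite{km} and abelian group codes \cite{kp}. A general outer bound is given in \cite{wa}. These results show that particular algebraic structures can help, but they do not identify the structure that a source must have for separation to be free.

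Here we identify that structure for the problem described above, for any number of encoders and any finite label distribution $Q$. There is no rate loss if and only if $Q$ is \emph{balanced} (Definition~\ref{def:bal}). The main requirement is a ternary operation on the support of $Q$, computed separately by the sensors, that satisfies the two cancellation laws of $s-t+u$. The criterion is not determined by entropies. For example, let three sensors see $a$, $b$ and $ab$, where $a$ and $b$ are independent and uniform in a group of order six. There is no rate loss if the group is cyclic, and there is a positive rate loss if it is the symmetric group.

Such operations were introduced by Mal'cev \cite{malcev}. Together with rank-one conditions similar to ours, they govern the complexity of counting constraint satisfaction problems \cite{bd,bulatov,dr}. We borrow from that work the language of invariant relations, the passage from rectangular relations to a Mal'cev operation, and the word ``balanced''. The new steps are a way for separate encoders to solve a common system of nonlinear hash equations consistently, and a maximum entropy argument that extracts an exact operation from arbitrary near-optimal codes.

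Section~\ref{sec:model} gives the model and the criterion. Section~\ref{sec:main} states the achievability and converse results. Section~\ref{sec:log} adds logarithmic loss and gives examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\textit{Notation:} Logarithms are to base 2, $h$ is the binary entropy function, and $\|\cdot\|$ is total variation distance. We write $U^n=(U_1,\ldots,U_n)$ and $U_E=(U_i)_{i\in E}$. Sensors are indexed by $k$ and times by $i$. The marginal of $Q$ on a set $\Gamma$ of sensors is $Q_\Gamma$.

\section{System Model}\label{sec:model}
Let $Q$ be a distribution on a finite product $\cY=\cY_1\times\cdots\times\cY_K$, let $\cS$ be its support, and fix $0<p<1$. With probability $p$ the object is present and $Y=(Y_1,\ldots,Y_K)\sim Q$. Otherwise every $Y_k$ equals a special symbol $*$, and we write $Y=*$. The features $W_k(a)$, $a\in\cY_k$, are independent fair bits, independent of $Y$. Sensor $k$ observes $X_k=(Y_k,W_k)$, and $X=(X_1,\ldots,X_K)$ is i.i.d.\ over time. The set of times at which the object is present is denoted by $E$.

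At each time the decoder outputs $\hat y\in\cY$ and $\hat w\in\{0,1\}^K$. The task distortion is
\begin{align}
d_2(x,\hat y,\hat w)=\begin{cases}0,& y\in\{*,\hat y\}\text{ and }\hat w_k=w_k(\hat y_k)\text{ for all }k,\\ 1,&\text{otherwise.}\end{cases}
\end{align}
The decoder also outputs a distribution $\hat x$ on the alphabet of $X$, with logarithmic loss $d_1(x,\hat x)=-\log\hat x(x)$. This output is unconstrained until Section~\ref{sec:log}.

\begin{defn}
A \emph{code} of length $n$ consists of messages $M_k=f_k(X_k^n)$ and a decoder acting on $M=(M_1,\ldots,M_K)$. Rates $(R_1,\ldots,R_K)$ are \emph{achievable at $(D_1,D_2)$} if, for every $\delta>0$, there is a code in which $M_k$ takes at most $2^{n(R_k+\delta)}$ values and the expected average distortions are at most $D_1+\delta$ and $D_2+\delta$. The least achievable sum rate is $R(D_1,D_2)$.
\end{defn}

At $(D_1,D_2)=(\infty,0)$, a single encoder observing $X^n$ needs the rate
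\begin{align}
\Rc=\min_{\mathbb E d_2=0} I(X;\hat Y,\hat W)=pH(Q)+K. \label{eq:rc}
\end{align}
Indeed, zero distortion gives $I(Y;\hat Y)\ge pH(Q)$ and $I(W;\hat Y,\hat W|Y)\ge K$. The sum is attained by drawing $\hat Y$ from $Q$ when $Y=*$. Separate encoders can describe $E$ and then use Slepian--Wolf coding, so $\Rc\le R(\infty,0)\le\Rc+h(p)$. There is \emph{no rate loss} if $R(\infty,0)=\Rc$.

\begin{defn}
In a \emph{completion} of length $n$, sensor $k$ maps $Y_k^n$ to $U_k^n\in\cY_k^n$, with $U_{k,i}=Y_{k,i}$ for all $i\in E$. The sensors may use independent private randomness. The \emph{leakage} is $I(U^n;E)/n$, where $U^n$ collects the outputs of all sensors.
\end{defn}

Every completion satisfies
\begin{align}
I(U^n;Y^n)=npH(Q)+I(U^n;E), \label{eq:leak}
\end{align}
and for a deterministic completion the left side is $H(U^n)$.

\subsection{Preliminaries}
The \emph{common part} \cite{gk} of finite random variables $A$ and $C$ is the connected component containing $(A,C)$ in the bipartite graph of their joint support. We say that $A$ and $C$ \emph{commute} if they are conditionally independent given their common part. In that case each component is a rectangle.

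\begin{defn}
A map $f:\cS^r\to\cS$ is a \emph{local operation} if, for each $k$, the $k$th component of its value depends only on the $k$th components of its arguments. The set of these maps is $\cF_r$. A nonempty set $B\subseteq\cS^N$ is \emph{invariant} if it is closed under all local operations applied coordinatewise. A \emph{congruence} of $B$ is an equivalence relation on $B$ that is invariant as a subset of $\cS^{2N}$.
\end{defn}

An element of $\cS^N$ thus has $N$ \emph{coordinates}, each with $K$ \emph{components}. Constants and projections are local operations, and so are compositions of local operations. Hence every invariant set contains all constant tuples, and $\cF_r$ is itself an invariant set with coordinates indexed by $\cS^r$.

Write $[s]_\gamma$ for the class of $s$ under a congruence $\gamma$. A congruence $\gamma$ of $\cS$ is an invariant set of pairs, and we equip it with the distribution
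\begin{align}
Q^\gamma(s,t)=\frac{Q(s)Q(t)}{Q([s]_\gamma)},\qquad (s,t)\in\gamma.
\end{align}

\begin{defn}\label{def:bal}
The distribution $Q$ is \emph{balanced} if the following hold.
\begin{itemize}
\item[(B1)] There is a local Mal'cev operation, that is, an $\omega\in\cF_3$ with $\omega(s,t,t)=\omega(t,t,s)=s$ for all $s,t\in\cS$.
\item[(B2)] For every congruence $\gamma$ of $\cS$ and all congruences $\alpha,\beta$ of the set $\gamma\subseteq\cS^2$, the classes $[P]_\alpha$ and $[P]_\beta$ commute when $P\sim Q^\gamma$.
\end{itemize}
\end{defn}

This is a finite test. Repeated arguments of an operation can be identified, so invariance of $B$ need only be checked for arities up to $|B|$, which is at most $|\cS|^4$ here. Given $\cS$, condition (B2) is a finite list of polynomial equations in $Q$.

\section{Characterization of Zero Rate Loss}\label{sec:main}
We first decide when the sensors can hide $E$, and then return to the coding problem.

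\subsection{Achievability}
\begin{theorem}\label{thm:ach}
If $Q$ is balanced, then there are deterministic completions with arbitrarily small leakage.
\end{theorem}
\begin{proof}See Appendix~\ref{apx:ach}.\end{proof}

For three uniform bits with even parity the construction is simple. As in \cite{my,mwz}, each sensor extends its observed bits to a word of a linear code. If all three use the same linear extension map, which depends on $E$, the fictitious bits also have even parity. In general we replace the parity checks by random local operations. The resulting equations are nonlinear and have many solutions, and no sensor sees the whole input. We show that, for most inputs, a suitable solution can nevertheless be selected by local operations.

\subsection{Converse}
\begin{theorem}\label{thm:conv}
If there are deterministic completions with arbitrarily small leakage, then $Q$ is balanced.
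\end{theorem}
\begin{proof}See Appendix~\ref{apx:conv}.\end{proof}

Nothing is assumed about the form of the completions. The proof runs one completion on several coupled copies of the source. It shows that couplings of maximum entropy are reproduced at the absent times, which is possible only if their correlations come entirely from common parts.

\subsection{Rate Region}
\begin{theorem}\label{thm:main}
For the model of Section~\ref{sec:model}, with any $K$, any finite $Q$ and any $0<p<1$, the following are equivalent.
\begin{itemize}
\item[(a)] There is no rate loss: $R(\infty,0)=pH(Q)+K$.
\item[(b)] There are completions with arbitrarily small leakage.
\item[(c)] There are deterministic completions with arbitrarily small leakage.
\item[(d)] $Q$ is balanced.
\end{itemize}
When they hold, the rates achievable at $(\infty,0)$ are exactly those satisfying
\begin{align}
\sum_{k\in\Gamma}R_k\ \ge\ p\big(H(Q)-H(Q_{\Gamma^c})\big)+|\Gamma|\qquad\text{for all }\Gamma\subseteq\{1,\ldots,K\}. \label{eq:region}
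\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{apx:main}.\end{proof}

In particular, the answer does not depend on $p$. The features force each sensor to know the label that the decoder outputs for it, much like the common reconstruction constraint of \cite{steinberg}. Without them, balance is still sufficient for the sum rate $pH(Q)$. It is then not necessary, since a sensor whose label is a function of the other labels may stay silent.

\section{Logarithmic Loss for Reconstruction}\label{sec:log}
With a single encoder, \cite[Theorem 3]{ue} and time sharing with lossless coding show that the least rate at $(D_1,0)$ is $\max\{H(X)-D_1,\Rc\}$. We can now say exactly when separate encoders do as well.

\begin{corollary}\label{cor:log}
If $Q$ is balanced, then
\begin{align}
R(D_1,0)=\max\{H(X)-D_1,\ \Rc\}\qquad\text{for all }D_1\ge0. \label{eq:max}
\end{align}
If $Q$ is not balanced, the left side is strictly larger for every $D_1\ge H(X)-\Rc$.
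\end{corollary}
\begin{proof}See Appendix~\ref{apx:cor}.\end{proof}

\subsection{Examples}
Call $Q$ \emph{symmetric} if it is uniform on $\cS$ and the bijections in $\cF_1$ act transitively on $\cS$. This includes the group-characterizable sources of \cite{cy}, in which sensor $k$ sees the coset $gG_k$ of a uniform element $g$ of a finite group.

\begin{corollary}\label{cor:ex}
The criterion takes the following forms.
\begin{enumerate}
\item For $K=2$, $Q$ is balanced if and only if its two components commute.
\item A symmetric $Q$ is balanced if and only if (B1) holds. In particular, the uniform distribution on any subgroup of a product of $K$ finite groups is balanced.
\item Let $\cS=\{(a,b,a\circ b)\}$ be the table of a Latin square. Then $Q$ is balanced if and only if it is uniform and, after relabeling the three alphabets, $\circ$ is an abelian group operation.
\end{enumerate}
\end{corollary}
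\begin{proof}See Appendix~\ref{apx:cor}.\end{proof}

Part 3 gives the example from the introduction. In the tables of the two groups of order six, corresponding subsets of the labels have equal entropies, yet only the cyclic group avoids a rate loss.

For a Latin square, the only common part of any two sensors is the presence indicator. The next statement shows that a single-letter Berger--Tung test channel does not reach $\Rc$ there, even with a common layer $T$ as in \cite{wka}.

\begin{proposition}\label{prop:bt}
Suppose that $Q$ is not a product distribution. Let $T$ depend on $X$ only through the presence indicator, and let $V=(V_1,\ldots,V_K)$ be drawn from $\prod_kP_{V_k|X_kT}$, all on finite alphabets. If a function of $(T,V)$ has zero task distortion, then $I(X;T,V)>\Rc$.
\end{proposition}
\begin{proof}See Appendix~\ref{apx:cor}.\end{proof}

\section{Conclusion}\label{sec:conc}
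For joint inference and reconstruction with intermittent labels, we have shown that separate encoders match a single encoder exactly when the label distribution is balanced. Algebraic structure is therefore necessary as well as sufficient in this problem, and the relevant structure is a Mal'cev operation. We have not determined the size of the rate loss for unbalanced sources. A corresponding criterion for arbitrary distortion measures also remains to be found.

\appendices
\section{Proof of Theorem \ref{thm:ach}}\label{apx:ach}
\subsection{A distribution on every invariant set}
We use two standard consequences of (B1).

\emph{(F1) A reflexive invariant relation on an invariant set is a congruence.} Applying $\omega$ to $(a,a),(a,b),(b,b)$ gives $(b,a)$, and applying it to $(a,b),(b,b),(b,c)$ gives $(a,c)$. In particular, the composition $\alpha\circ\beta$ of two congruences is the smallest congruence containing both.

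\emph{(F2) Let $\pi$ project $B$ onto some of its coordinates, and let $\rho$ be a congruence of $B$. Then $\pi(\rho)$ is a congruence of $\pi(B)$, and $\pi$ maps each $\rho$-class onto a $\pi(\rho)$-class.} The first claim follows from (F1). For the second, let $(c,c')\in\rho$ and $\pi(c)=\pi(b)$. Then $\omega(b,c,c')$ is $\rho$-related to $\omega(b,c,c)=b$ and projects to $\pi(c')$.

Fix a maximal chain $\cS^2=\theta_0\supsetneq\theta_1\supsetneq\cdots\supsetneq\theta_L$ of congruences of $\cS$, where $\theta_L$ is equality. Write $[s]_\ell$ for the $\theta_\ell$-class of $s$, applied entrywise to sequences, and put
\begin{align}
q_\ell(s)=\frac{Q([s]_\ell)}{Q([s]_{\ell-1})},\qquad H_\ell=-\sum_sQ(s)\log q_\ell(s)>0.
\end{align}
For an invariant set $B$, the \emph{cell} $(j,\ell)$ is the function $b\mapsto[b_j]_\ell$, and $\ell\in\{1,\ldots,L\}$ is its level. A list of distinct cells is \emph{admissible} if each $(j,\ell)$ with $\ell>1$ is preceded by $(j,\ell-1)$. A cell in such a list is \emph{forced} if it is a function on $B$ of the earlier cells. It is \emph{free} if, whatever values the earlier cells take on $B$, it can equal every $\theta_\ell$-class inside $[b_j]_{\ell-1}$. These properties depend on which cells come earlier, and not on their values.

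\begin{lemma}\label{lem:law}
Let $Q$ be balanced and $B$ invariant. Every cell in an admissible list is forced or free. There is a distribution $\mu_B$ on $B$ such that, in every admissible list, each free cell $(j,\ell)$ has conditional distribution $q_\ell$ inside $[b_j]_{\ell-1}$ given the earlier cells.
\end{lemma}
\begin{proof}
Let $\rho$ be the congruence of agreement on the cells before $(j,\ell)$, and let $\pi_j$ be the projection on coordinate $j$. The congruence $\pi_j(\rho)\circ\theta_\ell$ lies between $\theta_\ell$ and $\theta_{\ell-1}$, so it equals one of them. In the first case the cell is forced. In the second case it is free by (F2).

Given an admissible list of all cells, draw the cells in order, using $q_\ell$ at the free ones. This gives $b\in B$ the probability $\prod_{(j,\ell)\text{ free}}q_\ell(b_j)$. It suffices to show that this product does not depend on the list. Any two lists are connected by swaps of adjacent cells $(j,\ell)$ and $(j',\ell')$ with $j\ne j'$, and such a swap does not affect the status of other cells. Let $\rho$ be agreement on the cells before these two.

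If either cell is forced given $\rho$, the swap changes nothing. Suppose that both are free given $\rho$. If one remains free after the other, then all pairs of values occur on every $\rho$-class, so both are free in both orders. In the remaining case, the two cells determine each other on every $\rho$-class, and we must show that
\begin{align}
q_\ell(b_j)=q_{\ell'}(b_{j'})\qquad\text{for all }b\in B. \label{eq:link}
\end{align}
Project on coordinates $j,j'$. By (F1) and (F2), the image of $B$ is a congruence $\gamma$ of $\cS$, and the images of the $\rho$-classes are the classes of a congruence $\alpha$ of $\gamma$. Let $\beta$ be the congruence of $\gamma$ given by agreement on the cell $(j,\ell)$. Since this cell is free, the common part of the $\alpha$-class and the $\beta$-class is $[b_j]_{\ell-1}$. By (B2), under $Q^\gamma$ the value of the cell has conditional probability $q_\ell(b_j)$ given the $\alpha$-class. Likewise, the value of the other cell has conditional probability $q_{\ell'}(b_{j'})$. Within the $\alpha$-class these are the same event, which proves \eqref{eq:link}.
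\end{proof}

A cell of level $\ell$ that is preceded only by cells of lower level is always free. To see this, compare two constant tuples whose entries are related by $\theta_{\ell-1}$ but not by $\theta_\ell$. Listing the cells of one coordinate first then shows that each coordinate has distribution $Q$ under $\mu_B$.

\subsection{Hashing with local operations}
The following is a form of the leftover hash lemma \cite{ill}.

\begin{lemma}\label{lem:hash}
Let $A\sim P$ be finite. Let $\sigma$ be a random map, independent of $A$, whose values are pairwise independent with common distribution $\Pi$. For all real $a,b$,
\begin{align}
\mathbb E\|P_{\sigma(A)|\sigma}-\Pi\|\le P\{x:P(x)>2^{-a}\}+\Pi\{c:\Pi(c)<2^{-b}\}+2^{(b-a)/2}.
\end{align}
\end{lemma}
\begin{proof}
The left side is $\frac12\sum_c\mathbb E|\sum_xP(x)(1\{\sigma(x)=c\}-\Pi(c))|$. The two exceptional sets contribute at most the first two terms. For the remaining $x$, the inner sum has variance at most $2^{-a}\Pi(c)$. At most $2^b$ values of $c$ remain, so the Cauchy--Schwarz inequality gives the last term.
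\end{proof}

Fix $0<\delta<1-p$ and put $m=\lfloor(1-p-\delta)n\rfloor$. Draw $\Phi_1,\ldots,\Phi_m$ independently from $\mu_{\cF_n}$, and let $\sigma=(\Phi_1,\ldots,\Phi_m):\cS^n\to\cS^m$. Each $\sigma(u)$ has distribution $Q^m$. Since $\theta_\ell$ is a congruence, $[\sigma(u)]_\ell$ depends on $u$ only through $[u]_\ell$.

Suppose that $[u]_{\ell-1}=[u']_{\ell-1}$ and $[u_i]_\ell\ne[u'_i]_\ell$ for some $i$. List the cells of coordinates $u,u'$ below level $\ell$, followed by $(u,\ell)$ and $(u',\ell)$. The cell $(u,\ell)$ is free. So is $(u',\ell)$, because the $i$th projection and the constant $u_i$ agree on all earlier cells and differ on this one. Hence, given $[\sigma(u)]_{\ell-1}$, the values $[\sigma(u)]_\ell$ and $[\sigma(u')]_\ell$ are independent. Each has the product distribution obtained from $q_\ell$, which we call $\Pi_\ell$.

Consider an \emph{ideal experiment} in which $S^n\sim Q^n$, $E$ and $\sigma$ are independent, and $C=\sigma(S^n)$. Put $G=(E,S_E,\sigma)$. Let $\widetilde\Pi_\ell$ be the conditional distribution of $[C]_\ell$ given $(G,[S^n]_{\ell-1})$. Condition on $(E,S_E,[S^n]_{\ell-1},[C]_{\ell-1})$. Then $[S^n]_\ell$ and $\sigma$ are still independent, and Lemma~\ref{lem:hash} applies with $A=[S^n]_\ell$. Take
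\[
a=n(1-p-\delta/3)H_\ell,\qquad b=n(1-p-2\delta/3)H_\ell.
\]
After averaging over the conditioning, the first two terms are
\[
\mathbb P\Big[-\sum_{i\notin E}\log q_\ell(S_i)<a\Big]\quad\text{and}\quad\mathbb P\Big[-\sum_{t=1}^m\log q_\ell(C_t)>b\Big].
\]
Both vanish by the law of large numbers. Therefore
\begin{align}
\mathbb E\|\widetilde\Pi_\ell-\Pi_\ell\|\to0,\qquad \ell=1,\ldots,L. \label{eq:tv}
\end{align}

\subsection{Solving the hash equations locally}
In the actual scheme, $C\sim Q^m$ is drawn independently of $\sigma$ and of the source. Fix $(\sigma,C)$ and a set $E$. Let $B$ be the set of local operations with arguments indexed by $E$. Its coordinates are the possible inputs $s\in\cS^E$. For $i\in E$, let $g_i\in B$ be the $i$th projection. We will draw $g_i\in B$ for $i\notin E$ and complete the input $s$ to
\[
u(s)=(g_1(s),\ldots,g_n(s)).
\]
Each sensor can compute its own component of $u(s)$. Call the cell $(s,\ell)$ \emph{satisfied} if $[\sigma(u(s))]_\ell=[C]_\ell$. This depends only on the values of that cell for the $g_i$.

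Initially all inputs are active. For $\ell=1,\ldots,L$, do the following.
\begin{enumerate}
\item For each active $s$, let $z(s)$ be the probability that $(s,\ell)$ is satisfied when the classes $[g_i(s)]_\ell$, $i\notin E$, are drawn independently by $q_\ell$ inside their known $\theta_{\ell-1}$-classes. If $z(s)=0$, deactivate $s$ permanently.
\item Draw the level-$\ell$ cells of all active inputs from the product of copies of $\mu_B$, one for each $i\notin E$, conditioned on the cells already drawn and on all the new cells being satisfied.
\end{enumerate}
At the end, extend the drawn cells arbitrarily to elements $g_i\in B$.

We claim that the conditioning event in step 2 has positive probability. We also claim that, given the earlier levels, the new cells of any one active input $s$ have the distribution in step 1, conditioned only on $(s,\ell)$ being satisfied.

To prove this, list the new cells after the old ones, with $(s,\ell)$ first, and expose them in order without conditioning on their being satisfied. Whether a cell is forced or free is the same for all $i\notin E$. The cell $(s,\ell)$ is free. By Lemma~\ref{lem:law}, any free cell $(s',\ell)$ is satisfied with conditional probability $z(s')>0$, whatever happened earlier at this level.

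A forced cell is satisfied automatically if all earlier cells are satisfied. Indeed, for each $t$, the composition $\Phi_t(g_1,\ldots,g_n)$ and the constant $C_t$ both belong to $B$. They agree on all earlier cells, so they agree on the forced cell.

Thus, given any satisfying value of $(s,\ell)$, the probability that all the other new cells are satisfied is the product of $z(s')$ over the other free cells. This number is positive and does not depend on the value at $(s,\ell)$. Both claims follow.

\subsection{The entropy of the completion}
Carry out this construction in advance for every $E$, independently of the source. Let $U^n=u(S_E)$, where $S_E$ denotes the observed labels. Both the ideal and the actual experiment can be generated by first drawing $G$ and then, for $\ell=1,\ldots,L$, drawing $[C]_\ell$ followed by the level-$\ell$ classes of the sequence. The first draw uses $\widetilde\Pi_\ell$ in the ideal experiment and $\Pi_\ell$ in the actual one. By the claims above, the second draw uses the same kernel whenever $z(S_E)>0$, which always holds in the ideal experiment. By \eqref{eq:tv}, the experiments can be coupled so that the actual $(G,C,U^n)$ equals the ideal $(G,C,S^n)$ with probability tending to one.

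Such a coupling changes conditional entropies of variables with $2^{O(n)}$ values by $o(n)$. In the actual experiment $H(C|\sigma)=mH(Q)$. Hence
\begin{align}
H(U^n|\sigma,C)&=H_{\rm ideal}(S^n|\sigma,C)+o(n)=nH(Q)-H_{\rm ideal}(C|\sigma)+o(n)\nonumber\\
&=n(p+\delta)H(Q)+o(n).
\end{align}
Conditioning also on all the operations $g_i$ cannot increase the left side. So some realization of the construction is a deterministic completion with at most this entropy. By \eqref{eq:leak}, its leakage is at most $\delta H(Q)+o(1)$. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{apx:conv}
Take a sequence of deterministic completions with $I(U^n;E)=o(n)$. By concatenation we may assume that $n\to\infty$.

\subsection{Two tools}
The first tool is a comparison with an erasure channel, proved by the replacement argument of \cite{pw}.

\begin{lemma}\label{lem:erase}
Let $(A,C)$ be a finite pair with common part $Z$. There is $\lambda_0<1$ with the following property. Take $N$ independent copies of the pair, and an independent set $T$ containing each index independently with probability $\lambda\ge\lambda_0$. Then every function $\Omega$ of $C^N$ satisfies
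\[
H(\Omega|A^N)\ge H(\Omega|Z^N,C_T,T).
\]
\end{lemma}
\begin{proof}
Given $Z=z$, the pair has connected support. The strong data processing inequality of Ahlswede and G\'acs \cite{ag} therefore gives $\lambda_0<1$ such that $I(\Omega';A|Z)\le\lambda_0I(\Omega';C|Z)$ for every Markov chain $\Omega'-C-A$. Let $C_i'$ reveal $Z_i$, whether $i\in T$, and $C_i$ if $i\in T$. The variable $O=(C'_1,\ldots,C'_{i-1},A_{i+1},\ldots,A_N)$ is independent of $(A_i,C_i')$, and
\[
I(\Omega,O;A_i)\le I(\Omega,O;Z_i)+\lambda I(\Omega,O;C_i|Z_i)=I(\Omega,O;C_i').
\]
Thus $H(\Omega|O,A_i)\ge H(\Omega|O,C_i')$. Apply this for $i=1,\ldots,N$.
\end{proof}

The second tool says that absent times can stand in for present ones. Fix $0<\eta<\min(p,1-p)$. Using fresh randomness, put each $i\in E$ in a set $T$ with probability $1-\eta/p$, and each $i\notin E$ in a set $J$ with probability $\eta/(1-p)$. Let $E'=T\cup J$ and $\Lambda=(E,E')$. The distribution of $\Lambda$ is a product over times, and it is unchanged when $E$ and $E'$ are swapped.

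\begin{lemma}\label{lem:swap}
We have $H(U^n|U_{E'},\Lambda)=o(n)$, and $\frac1n\sum_iP_{U_i|i\in J}\to Q$.
\end{lemma}
\begin{proof}
By Marton's inequality \cite{marton}, any distribution $\nu$ on $n$ coordinates can be coupled with a product distribution $\pi$ so that the expected number of disagreements is at most $\sqrt{nD(\nu\|\pi)}$. Apply this to the distribution of $\Lambda$ given $U^n$, and to its swapped version. Since $I(U^n;\Lambda)=I(U^n;E)$, we obtain $\tilde\Lambda=(\tilde E,\tilde E')$ such that $(U^n,\tilde E,\tilde E')$ is distributed as $(U^n,E',E)$, and $\tilde\Lambda$ differs from $\Lambda$ at no more than $2\sqrt{nI(U^n;E)}=o(n)$ times on average.

The pair $(U_E,\Lambda)$ determines $U^n$, and hence so does $(U_{\tilde E'},\tilde\Lambda)$. The latter differs from $(U_{E'},\Lambda)$ at $o(n)$ times on average, so Fano's inequality gives the first claim. The same coupling gives
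\[
\sum_i\mathbb P[i\in J,U_i=s]=\sum_i\mathbb P[i\in E\setminus E',U_i=s]+o(n)=\eta nQ(s)+o(n),
\]
which is the second claim.
\end{proof}

\subsection{Couplings of maximum entropy}
A \emph{pattern} is a subset $B\subseteq\cS^N$ defined by equations of the form ``coordinates $j$ and $j'$ have the same $k$th component''. A \emph{coupling} on $B$ is a distribution on $B$ in which each coordinate has distribution $Q$. The constant tuples provide one. By strict concavity, there is a unique coupling of maximum entropy. A \emph{view} is any subcollection of the $NK$ components.

\begin{lemma}\label{lem:commute}
Under the maximum entropy coupling $\mu$ on a pattern, any two views commute.
\end{lemma}
\begin{proof}
Let $A,C$ be the views and $Z$ their common part. Choose $\eta$ so that $1-\eta/p\ge\lambda_0$, with $\lambda_0$ as in Lemma~\ref{lem:erase}. Draw $\Sigma_1,\ldots,\Sigma_n$ independently from $\mu$. Each of the $N$ coordinates forms an i.i.d.\ $Q$ sequence. Erase these sequences outside the same set $E$ and complete each of them. Call the result $V^n$, where $V_i\in\cY^N$.

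Then $V_E=\Sigma_E$. Every $V_i$ satisfies the equations of the pattern, since a sensor with equal inputs produces equal outputs. The views $\hat A^n,\hat C^n$ of $V^n$ are functions of $(E,A_E)$ and $(E,C_E)$, respectively.

Let $\nu_n=\frac1n\sum_iP_{V_i|i\in J}$. By Lemma~\ref{lem:swap}, every limit point of $\nu_n$ is a coupling on the pattern. The same lemma, applied to each coordinate, gives $H(\Sigma_{E\setminus T}|V_J,\Sigma_T,\Lambda)=o(n)$. Since $H(\Sigma_{E\setminus T}|\Sigma_T,\Lambda)=\eta nH(\mu)$,
\begin{align}
\eta nH(\mu)-o(n)\le H(V_J|\Sigma_T,\Lambda)\le\eta nH(\nu_n). \label{eq:sandwich}
\end{align}
Uniqueness of the maximum now gives $\nu_n\to\mu$.

Subadditivity and concavity of conditional entropy y\kern0pt ield
\begin{align*}
H(V_J|\hat C_J,\Lambda)&\le\eta n\big(H(\mu)-H(C)\big)+o(n),\\
H(\hat C_J|\hat A_J,\Lambda)&\le\eta nH(C|A)+o(n).
\end{align*}
The first bound and \eqref{eq:sandwich} give $H(\hat C_J|\Sigma_T,\Lambda)\ge\eta nH(C)-o(n)$. Therefore
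\begin{align}
\eta nH(C|A)+o(n)&\ge H(\hat C_J|A_E,\Lambda)\nonumber\\
&\ge H(\hat C_J|Z_E,C_T,\Lambda)\label{eq:useerase}\\
&\ge H(\hat C_J|\Sigma_T,\Lambda)-H(Z_{E\setminus T}|\Lambda)\nonumber\\
&\ge\eta n\big(H(C)-H(Z)\big)-o(n).\nonumber
\end{align}
Here \eqref{eq:useerase} is Lemma~\ref{lem:erase}, applied conditionally on $(E,J)$. Thus $H(C|A)\ge H(C|Z)$, which means that $I(A;C|Z)=0$.
\end{proof}

\begin{lemma}\label{lem:full}
The maximum entropy coupling on any pattern has full support on that pattern.
\end{lemma}
\begin{proof}
It suffices to find some coupling with full support, because entropy has infinite slope at zero probabilities. We use induction on the number of equations, starting from $Q^N$.

Suppose that the maximum entropy coupling $\mu$ on $B$ has full support, and add an equation between two $k$th components. Let $A$ be the view consisting of these two components. Write $c(k)$ for the $k$th component of $c\in\cS$, and define
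\[
\mu'=\sum_{c\in\cS}Q(c)\,\mu\big(\cdot\mid A=(c(k),c(k))\big).
\]
This distribution has full support on the new pattern. Fix a coordinate $b_j$. By Lemma~\ref{lem:commute}, it commutes with $A$ under $\mu$. Write their common part as $\zeta(b_j)$. The constant tuple $(c,\ldots,c)$ has positive probability, so the common part equals $\zeta(c)$ when $A=(c(k),c(k))$. Given this value of $A$, the distribution of $b_j$ is therefore $Q(\cdot\mid\zeta=\zeta(c))$. Averaging over $c\sim Q$ gives $Q$, so $\mu'$ is a coupling.
\end{proof}

\subsection{Deriving (B1) and (B2)}
The set $\cF_r$ is a pattern, since locality is a list of equations of the permitted form. By Lemmas~\ref{lem:commute} and~\ref{lem:full}, there is a random $\Phi$ with full support on $\cF_r$ such that every $\Phi(a)$ has distribution $Q$ and the restrictions of $\Phi$ to any two subsets of $\cS^r$ commute.

Take $r=3$, and consider the two random functions $(s,t)\mapsto\Phi(s,t,t)$ and $(s,t)\mapsto\Phi(s,s,t)$. Write $\mathsf x$ and $\mathsf y$ for the functions $(s,t)\mapsto s$ and $(s,t)\mapsto t$. The three projections show that the joint support contains $(\mathsf x,\mathsf x)$, $(\mathsf y,\mathsf x)$ and $(\mathsf y,\mathsf y)$. Its components are rectangles, so it also contains $(\mathsf x,\mathsf y)$. This is (B1).

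Next let $B\subseteq\cS^N$ be invariant, with $r$ elements. Applying $\Phi\in\cF_r$ coordinatewise to these elements gives a random element of $B$. It has full support, because $\cF_r$ contains the projections. Its coordinates have distribution $Q$, and any two groups of coordinates commute. For $\gamma,\alpha,\beta$ as in (B2), apply this to
\[
B=\{(P',P,P'')\in\gamma^3:(P',P)\in\alpha,\ (P,P'')\in\beta\}\subseteq\cS^6.
\]
The two coordinates of $P$ commute, have distribution $Q$, and have joint support $\gamma$. Hence $P\sim Q^\gamma$. The pair $(P',P'')$ has support $\alpha\circ\beta$, which is a congruence by (F1). So $P'$ and $P''$ are conditionally independent given their shared $(\alpha\circ\beta)$-class. The same holds for their functions $[P']_\alpha=[P]_\alpha$ and $[P'']_\beta=[P]_\beta$, whose common part is that class. This is (B2). \qed

\section{Proof of Theorem \ref{thm:main}}\label{apx:main}
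Theorems~\ref{thm:ach} and~\ref{thm:conv} show that (c) and (d) are equivalent.

\emph{(c) implies (a) and achievability of \eqref{eq:region}.} Take a deterministic completion with leakage at most $\delta$. The outputs of the sensors in $\Gamma^c$ have joint entropy at least $npH(Q_{\Gamma^c})$. By \eqref{eq:leak}, the conditional entropy of the other outputs given these is at most $np(H(Q)-H(Q_{\Gamma^c}))+n\delta$. Each sensor appends the $n$ bits $W_{k,i}(U_{k,i})$. Slepian--Wolf coding \cite{sw} over independent blocks then achieves \eqref{eq:region} as $\delta\to0$. The least sum rate in this region is $\Rc$, as its corner points show.

\emph{Necessity of \eqref{eq:region}.} Consider codes with vanishing task distortion. Given $Y^n$, the pairs $(W_k^n,M_k)$ are independent. Thus the posterior of $W_k^n$ given $(M,Y^n)$ equals its posterior given $(M_k,Y_k^n)$. Define
\[
\iota_{k,i}(a)=1-h\big(\mathbb P[W_{k,i}(a)=1\mid M_k,Y_k^n]\big)\in[0,1].
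\]
Independence of the feature bits and Fano's inequality give, respectively,
\begin{align}
H(M_k|Y_k^n)\ge\mathbb E\sum_{i,a}\iota_{k,i}(a),\qquad\mathbb E\sum_i\iota_{k,i}(\hat Y_{k,i})\ge n-o(n). \label{eq:iota}
\end{align}
Fano's inequality also gives $H(Y^n|M,E)=o(n)$. Consequently,
\begin{align*}
H(M_\Gamma|E,X_{\Gamma^c}^n)&=I(Y^n;M_\Gamma|E,X^n_{\Gamma^c})+\sum_{k\in\Gamma}H(M_k|Y_k^n)\\
&\ge np\big(H(Q)-H(Q_{\Gamma^c})\big)+n|\Gamma|-o(n).
\end{align*}

\emph{(a) implies (b).} Now suppose also that $H(M)\le n\Rc+o(n)$. We have
\[
H(M)=I(M;Y^n)+\sum_kH(M_k|Y_k^n),\qquad I(M;Y^n)\ge npH(Q)-o(n).
\]
Together with \eqref{eq:iota}, these imply
\[
I(M;Y^n)\le npH(Q)+o(n),\qquad\mathbb E\sum_i\sum_{a\ne\hat Y_{k,i}}\iota_{k,i}(a)=o(n).
\]
Let $U_{k,i}=Y_{k,i}$ for $i\in E$. For $i\notin E$, let $U_{k,i}$ maximize $\iota_{k,i}$. This is a completion, with $W_k^n$ as the private randomness. If a maximizer differs from $\hat Y_{k,i}$, then
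\[
1-\iota_{k,i}(\hat Y_{k,i})+\sum_{a\ne\hat Y_{k,i}}\iota_{k,i}(a)\ge1.
\]
Hence $U^n$ and $\hat Y^n$ differ at $o(n)$ times on average, and $H(U^n|M)=o(n)$. It follows that $I(U^n;Y^n)\le npH(Q)+o(n)$. By \eqref{eq:leak}, the leakage vanishes.

\emph{(b) implies (c).} We remove the private randomness by binning, as in \cite{yag}. Write $(\mathbf Y,\mathbf U)$ for one block of a completion, and take $N$ independent blocks. Fix $\delta>0$. By Lemma~\ref{lem:hash} with $\Pi$ uniform, there are functions $G_k$ of $\mathbf U_k^N$, of rate $\max\{H(\mathbf U_k|\mathbf Y_k)-\delta,0\}$, that are asymptotically uniform and independent of $\mathbf Y_k^N$ in total variation. The sensors are conditionally independent given $\mathbf Y^N$. Hence $G=(G_1,\ldots,G_K)$ is asymptotically uniform and independent of $\mathbf Y^N$, and
\[
H(\mathbf U^N|G)\le N\big(I(\mathbf U;\mathbf Y)+K\delta\big)+o(N).
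\]
Now draw $G$ first, uniformly and independently of the source. Let sensor $k$ draw $\mathbf U_k^N$ from its conditional distribution given $(G_k,\mathbf Y_k^N)$, using any completion when this is undefined. The joint distribution changes by $o(1)$ in total variation, so the entropy bound still holds. Fixing $G$ and the private randomness gives a deterministic completion with the same bound. Equation \eqref{eq:leak} finishes the proof. \qed

\section{Proofs for Section \ref{sec:log}}\label{apx:cor}
\begin{proof}[Proof of Corollary~\ref{cor:log}]
Every code with average logarithmic loss $D_1$ satisfies
\[
H(M)\ge nH(X)-\sum_iH(X_i|M)\ge n(H(X)-D_1).
\]
Also $R(D_1,0)\ge R(\infty,0)\ge\Rc$. The last inequality is strict for unbalanced $Q$, by Theorem~\ref{thm:main}. This proves both lower bounds.

For balanced $Q$, use the code from Appendix~\ref{apx:main}. At a uniformly random time, the completed labels and their selected bits have zero task distortion. By \eqref{eq:rc}, their mutual information with $X$ is at least $\Rc$. The corresponding posterior of $X$ therefore has logarithmic loss at most $H(X)-\Rc$. Mixing it with a small multiple of the uniform distribution makes the effect of decoding errors negligible. Time sharing with lossless Slepian--Wolf coding gives \eqref{eq:max}.
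\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Agreement in the $k$th component is a congruence of $\cS$. Taking $\gamma$ to be equality in (B2) shows that any two components of a balanced $Q$ commute.

1) Necessity has just been shown. Suppose that the two components commute, with common part $Z$. A single sensor can complete $Z$ with zero leakage by drawing fresh samples. By the implication from (b) to (c), it can do so deterministically with arbitrarily small leakage. Let both sensors run this deterministic completion. Each then draws its missing labels privately from their conditional distribution given the completed $Z$. This adds no leakage, so (b) holds.

2) Suppose that $Q$ is symmetric and (B1) holds. Local bijections permute the classes of each $\theta_\ell$, so these classes have equal size. Hence $q_\ell$ is uniform over the $\theta_\ell$-classes inside each $\theta_{\ell-1}$-class. The proof of Theorem~\ref{thm:ach} used (B2) only to establish \eqref{eq:link}. That identity now holds because the values of the two cells are in bijection. Thus (c) holds, and $Q$ is balanced by Theorem~\ref{thm:conv}. For a subgroup of a product, left translations are local and transitive, and $\omega(s,t,u)=st^{-1}u$ is a local Mal'cev operation.

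3) The table of an abelian group $G$ is a subgroup of $G^3$, so part 2 gives sufficiency. Conversely, let $Q$ be balanced. Any two components commute and have full joint support, so they are independent. Thus $Q_1(a)Q_2(b)=Q_1(a)Q_3(a\circ b)$ for all $a,b$, which makes $Q_2$ and $Q_3$ uniform. The same argument applies to $Q_1$, so $Q$ is uniform.

Relabel the alphabets so that $\circ$ has a two-sided identity $e$. The components of the Mal'cev operation satisfy
\[
\omega_1(a,b,c)\circ\omega_2(a',b',c')=\omega_3(a\circ a',b\circ b',c\circ c').
\]
Setting either triple equal to $(e,e,e)$ shows that $\omega_1=\omega_2=\omega_3$. The triples $(a,e,e)$ and $(e,e,c)$, taken in both orders, give $a\circ c=\omega_3(a,e,c)=c\circ a$. The triples $(a,e,c)$ and $(e,e,c')$ then give $(a\circ c)\circ c'=a\circ(c\circ c')$. Hence $\circ$ is an abelian group operation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bt}]
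Let $\Delta$ be the presence indicator. Zero task distortion gives
\[
I(X;T,V)=I(\Delta;T,V)+pH(Q)+\sum_kI(W_k;V_k|T,Y_k).
\]
The posterior of $W_k$ given $(T,V,Y)$ depends only on $(T,V_k,Y_k)$, and it determines the bit $W_k(\hat Y_k)$. So each term of the sum is at least one. If the total equals $\Rc$, exactly one bit is determined almost surely, and $\hat Y_k$ is a function of $(T,V_k,Y_k)$. Moreover, $(T,\hat Y)$ is then independent of $\Delta$. Given $T$ and absence, $\hat Y$ has a product distribution. Given $T$ and presence, it has distribution $Q$. These distributions must coincide, contrary to the assumption on $Q$.
\end{proof}

\end{document}
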